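# Head–tail memory in the trajectory of an individual anisotropic particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centre-of-mass trajectory of an anisotropic Brownian particle reveals its long axis, but its statistics do not change when head and tail are exchanged. The two ends can be told apart only by following the axis continuously. We determine how long this is possible for a planar particle with known diffusion coefficients and a fixed ratio $0<D_b/D_a<1$, whose positions are recorded with independent Gaussian errors. The answer is governed by an explicit number $\Lambda$, which is large when rotation is slow. As $\Lambda\to\infty$, uniformly in the noise level, the best achievable correlation between the estimated and true rotation decays as a single exponential. Its decay time is $e^{\Lambda}/D_\theta$, up to a power of $\Lambda$. On times shorter by a further power of $\Lambda$, an estimator built from short windows recovers the net number of half-turns with high probability. For a small frame interval $\Delta t$, the exponent grows as $\Delta t^{-1/2}$ without measurement noise and as $\Delta t^{-1/4}$ with fixed noise.

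## I. Introduction

An elongated particle diffuses faster along its axis than across it [1]. Its trajectory therefore carries information about its orientation, even when the particle is too small to be resolved. This information has been used to detect anisotropy through higher cumulants [1] and, in anomalous diffusion, through turning angles [2].

Takanami et al. [3] treated the orientation as a latent variable and computed its posterior distribution by belief propagation (BP). For bacteria, the inferred angles agreed with the imaged ones. Their angle ranges over $[0,2\pi)$, although the diffusion tensor has period $\pi$. This raises a question. If one end of the particle is marked at time zero, for how long can the positions alone tell which end it is?

We use the model of Refs. [1,3]. The translational diffusion coefficients are $D_a>D_b>0$, the rotational one is $D_\theta>0$, and positions are recorded every $\Delta t$ with errors of standard deviation $\epsilon\ge0$. These parameters are known. Measure time in frames and length in units of $\sqrt{(D_a+D_b)\Delta t}$, and put

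$$
\delta=\frac{D_a-D_b}{D_a+D_b},\qquad q=2D_\theta\Delta t,\qquad \nu=\frac{\epsilon^2}{(D_a+D_b)\Delta t}.
$$

The unwrapped angle $\theta_t$ is a Brownian motion with variance $q$ per frame, and $\theta_0$ is uniform on $[0,2\pi)$. The data are the observed displacements

$$
z_j=\xi_j+\eta_j-\eta_{j-1},\qquad j=1,\dots,N.
$$

Given $\theta$, the steps $\xi_j\sim\mathrm{Norm}(0,A_j)$ and the errors $\eta_j\sim\mathrm{Norm}(0,\nu I)$ are all independent, with

$$
A_j=\int\Sigma(\theta_t)\,\mu_j(dt),\qquad
\Sigma(\theta)=I+\delta\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.
$$

Taking $\mu_j$ uniform on $[j-1,j]$ gives the exact Langevin dynamics. A point mass at $j-1$ gives the Itô discretization of Ref. [3]. Our results hold for both.

Losing track of the head resembles a cycle slip in phase tracking. For a phase observed in additive white noise, Viterbi found the mean slip time of the first-order phase-locked loop [4], and Ezri, Bobrovsky and Schuss gave an asymptotic calculation for a non-causal estimator [5]. Filter stability theory provides general bounds on how fast a filter forgets its initial condition [6]. Here the angle enters only through a covariance, and the errors of successive displacements are correlated. We obtain the decay law for the best possible estimator, with upper and lower bounds on its time constant that match up to a polynomial factor. To our knowledge, the question has not previously been considered for anisotropic diffusion.

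## II. Results

### A. Decay of the head–tail memory

Let $\Theta_N=\theta_N-\theta_0$ be the net rotation, and define

$$
R(N)=\mathbb E\,\big|\mathbb E[e^{i\Theta_N}\mid z]\big|=\max_{\hat\Theta}\ \mathbb E\cos\big(\hat\Theta(z)-\Theta_N\big).
$$

Without data, this correlation would be $e^{-D_\theta N\Delta t}$.

We also consider an observer with extra information. Call $s_j=(\theta_j\bmod\pi,\ \eta_j)$ the *state* at frame $j$, and put

$$
\bar R(N)=\mathbb E\,\big|\mathbb E[e^{i\Theta_N}\mid z,s_0,s_N]\big|\ \ge R(N).
$$

This observer knows $e^{i\Theta_N}$ up to its sign. The best guess of the sign, which matches head to head, is correct with probability $(1+\bar R(N))/2$.

The relevant exponent is

$$
\boxed{\ \Lambda=\frac1{2\sqrt{D_\theta\Delta t}}\int_0^\pi\sqrt{B(\psi)}\,d\psi\ }\tag{1}
$$

where

$$
B(\psi)=\frac1{4\pi}\int_{-\pi}^{\pi}\ln\left[1+\frac{\delta^2\sin^2\psi}{\big(1+4\nu\sin^2(\omega/2)\big)^2-\delta^2}\right]d\omega. \tag{2}
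$$

This is the Bhattacharyya distance per frame between two non-rotating particles whose axes differ by $\psi$.

Throughout, $\delta\in(0,1)$ is fixed and $\Lambda\ge\Lambda_0$. The positive constants $\Lambda_0,c,C$ depend only on $\delta$, and $c,C$ may change from line to line. In particular, all bounds are uniform in $\nu\ge0$.

**Theorem 1.** *There is a time $\tau$, depending on the model parameters, such that*

$$
\Lambda^{-C}e^{\Lambda}\le D_\theta\tau\le\Lambda^{C}e^{\Lambda} \tag{3}
$$

*and, for every $N\geq1$,*

$$
\big|R(N)-e^{-N\Delta t/\tau}\big|+\big|\bar R(N)-e^{-N\Delta t/\tau}\big|\le C\Lambda^{-1/8}. \tag{4}
$$

Observing the positions thus preserves the exponential form of orientational relaxation and lengthens its time scale by about $e^\Lambda$. Imaging the axis exactly in the first and last frames gives no asymptotic improvement. Neither do displacements recorded outside the interval, since they add nothing once $s_0$ and $s_N$ are known.

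### B. Counting half-turns

Before the memory is lost, even the unwrapped rotation can be recovered.

**Theorem 2.** *For every $N$ and every $0<\rho\le\pi/8$, the estimator of Sec. IV satisfies*

$$
\mathbb P\big(|\hat\Theta_N-\Theta_N|>2\rho\big)\le\Lambda^C\big(e^{-c\rho^2\Lambda}+qNe^{-\Lambda}\big).
$$

For example, when $D_\theta N\Delta t=e^{0.9\Lambda}$, the net rotation is typically of order $e^{0.45\Lambda}$ radians. Its estimation error nevertheless tends to zero in probability as $\Lambda\to\infty$.

### C. Application to belief propagation

Run the exact forward recursion of Ref. [3] twice on data from the discretized model, starting once from the true angle $\theta_0$ and once from $\theta_0+\pi$. The two messages are shifts of each other by $\pi$. Their mean total variation distance at frame $N$ is therefore

$$
\mathbb E\,\big|\mathbb E[e^{i\Theta_N}\mid z,\theta_0,s_N]\big|.
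$$

This lies between $R(N)$ and $\bar R(N)$, because $\theta_0$ matters here only modulo $\pi$. Hence $\tau$ is also the time over which BP forgets a reversed initial orientation.

### D. Dependence on frame rate and measurement noise

Evaluating Eq. (2) gives

$$
B(\psi)=\sum_{\pm}\ln\frac{\sqrt{1\pm\delta\cos\psi}+\sqrt{1\pm\delta\cos\psi+4\nu}}{\sqrt{1\pm\delta}+\sqrt{1\pm\delta+4\nu}}.
$$

Without measurement noise,

$$
\Lambda=\frac1{\sqrt{8D_\theta\Delta t}}\int_0^\pi\sqrt{\ln\Big[1+\frac{(D_a-D_b)^2}{4D_aD_b}\sin^2\psi\Big]}\,d\psi .
$$

When noise dominates a single step, that is, as $\nu\to\infty$,

$$
\Lambda\sim\frac1{\sqrt{8D_\theta}}\Big(\frac{D_a+D_b}{\epsilon^2\Delta t}\Big)^{1/4}\int_0^\pi\Big[\sum_\pm\big(\sqrt{1\pm\delta\cos\psi}-\sqrt{1\pm\delta}\big)\Big]^{1/2}d\psi .
$$

Doubling the exponent requires a fourfold increase of the frame rate in the first case, and a sixteenfold increase at fixed $\epsilon$ in the second. If the error is limited by a fixed photon flux, then $\epsilon^2\Delta t$ is constant and $\Lambda$ has a finite limit as $\Delta t\to0$.

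The simulations in Fig. 4 of Ref. [3] use $D_a=2D_b=2\ \mu\mathrm m^2/\mathrm s$, $\Delta t=0.01$ s and $\epsilon=0.02\ \mu$m. With these values, $\Lambda\approx2.4$, $7.5$ and $24$ for $D_\theta=1$, $0.1$ and $0.01\ \mathrm{rad}^2/\mathrm s$, respectively.

## III. Discussion

The proof exhibits an event that attains the exponent in Eq. (1). The particle makes a quarter-turn to the left, while its displacements happen to be equally compatible with a quarter-turn to the right. Both histories end on the same axis with opposite heads, so later data cannot separate them. A fast turn is unlikely under rotational diffusion, whereas a slow turn requires a long run of misleading data. Equation (1) is the cost of the best compromise.

The main difficulty is to show that all other ambiguities together contribute only a polynomial factor. We use the semiconvexity of the log-likelihood to compare two posterior samples with two free Brownian motions of doubled variance. This reduces the nonlinear smoothing problem to one Brownian motion killed at rate $B$.

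We have not determined the power of $\Lambda$ in Eq. (3) or evaluated $\Lambda_0$, so the numbers in Sec. II D indicate scales only. Motion blur, unknown coefficients, three-dimensional rotation and the limits $\delta\to0,1$ are not covered.

## IV. Method

### A. Scales

Let $m=\lceil\sqrt{1+\nu}\rceil$. The coefficient of $\sin^2\psi$ in Eq. (2) is bounded, and its integral over $\omega$ is of order $1/m$. Consequently,

$$
B(\psi)=m^{-1}b_0(\psi)\sin^2\psi,\qquad c\le b_0\le C,\quad |b_0'|\le C. \tag{5}
$$

Put $\ell=m\lceil\Lambda\rceil$. Then $\Lambda\asymp(qm)^{-1/2}$ and $q\ell\asymp1/\Lambda$, where $\asymp$ denotes equality up to constants.

### B. Overview of the estimation algorithm

The algorithm uses a constant integer $k$ and an integer $K\asymp\ln\Lambda$, both fixed in Appendix B. If $N<2k\ell$, it returns $0$. Otherwise it proceeds as follows.

1. Choose frames, called *marks*, that begin at $0$, end at $N$, and have spacings in $[\ell,2\ell]$. Take their number to be a multiple of $k$ and at least $2k$. Divide them into consecutive groups of $k$.
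2. Form a window from each pair of adjacent groups, extended by $K$ marks on each side and truncated at $0$ and $N$.
3. In each window, draw an unwrapped angle path from the posterior given that window's displacements.
4. Going from left to right, shift each path by a multiple of $\pi$ so that its median difference from the preceding path, over their shared group, lies in $(-\pi/2,\pi/2]$.
5. Return the last path's value at $N$ minus the first path's value at $0$.

Appendix A gives estimates for the likelihood, and Appendix B proves Theorem 2. Appendix C bounds the performance of all estimators. Appendix D completes the proof of Theorem 1.

## Appendix A: Likelihood of one window

A *window* is an interval relabelled as $[0,L]$, with $\ell\le L\le C\ell\ln\Lambda$. Given $\theta$, its data have a centred Gaussian density $f_\theta$ with covariance

$$
\Gamma_\theta=\mathrm{diag}(A_j)+\nu\mathsf T .
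$$

Here $\mathsf T$ acts on the frame index and is tridiagonal with entries $(-1,2,-1)$. If $\eta_0$ and $\eta_L$ are known and removed from the data, its first and last diagonal entries become $1$. This appendix covers both cases. Write $G_\theta=\Gamma_\theta^{-1}$.

For any symmetric blocks $A_j\ge(1-\delta)I$, the inverse $G$ satisfies

$$
\|G_{ij}\|\le g_{ij}:=Cm^{-1}e^{-c|i-j|/m}. \tag{A1}
$$

Indeed, expand the inverse about its block diagonal. Each term is bounded by the corresponding term for the scalar matrix $(1-\delta+\nu\mathsf T)^{-1}$ with corner entries $1$. On $\mathbb Z$, the scalar kernel has diagonal value $[(1-\delta)(1-\delta+4\nu)]^{-1/2}$ and decay rate at least $c/m$. The method of images gives Eq. (A1).

### 1. Derivatives

**Lemma 1.** *There are weights $H_j(z)$, independent of $\theta$, such that $|(G_\theta z)_j|^2\le H_j$ and*

$$
\big|\partial_s^r\ln f_{\theta+sh}(z)\big|\le\sum_jH_j\int|h|^r\,d\mu_j,\qquad r=1,2,
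$$

*for all continuous $\theta,h$. Let $H=\sum_jH_j$. If $z$ is centred Gaussian with covariance at most $2(I+\nu\mathsf T)$, then*

$$
\mathbb EH_j\le C/m,\qquad \mathbb Ee^{cH}\le e^{CL/m}.
$$

*Proof.* Put $y=G_\theta z$, and let dots denote derivatives in $s$. The two derivatives of $\ln f$ are

$$
\tfrac12y^\top\dot\Gamma y-\tfrac12\operatorname{tr}G\dot\Gamma
$$

and

$$
\tfrac12y^\top\ddot\Gamma y-y^\top\dot\Gamma G\dot\Gamma y-\tfrac12\operatorname{tr}G\ddot\Gamma+\tfrac12\operatorname{tr}G\dot\Gamma G\dot\Gamma .
$$

The matrices $\dot\Gamma$ and $\ddot\Gamma$ are block diagonal, with blocks of norm at most $2\int|h|\,d\mu_j$ and $4\int h^2d\mu_j$. Since $\|G\|\le C$ and $\|G_{jj}\|\le C/m$, the derivative bounds hold with weights $C(|y_j|^2+1/m)$.

To remove the dependence on $\theta$, let $y^*=(I+\nu\mathsf T)^{-1}z$. The resolvent identity gives

$$
|y_j|\le\bar y_j:=|y_j^*|+\sum_i g_{ji}|y_i^*|.
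$$

Take $H_j=C(\bar y_j^2+1/m)$. The row sums of $g$ are bounded, so $H\le C(|y^*|^2+L/m)$. The covariance of $y^*$ is at most $2(I+\nu\mathsf T)^{-1}$. This matrix has norm at most $2$ and diagonal entries at most $C/m$, which gives both moment bounds. ∎

### 2. Overlap of two angle paths

Divide the window into cells of $m$ frames, with a possibly shorter last cell. Let $\Omega(\theta)$ be the sum of the oscillations of $\theta$ over the closed cells. Define

$$
\beta(\theta,\theta')=\int\sqrt{f_\theta f_{\theta'}}\,dz\le1 .
$$

**Lemma 2.** *For continuous paths,*

$$
\Big|\ln\beta(\theta,\theta')+\int_0^LB(\theta'_t-\theta_t)\,dt\Big|\le C\big(1+\Omega(\theta)+\Omega(\theta')\big).
$$

*Proof.* Gaussian integration gives

$$
-\ln\beta=\tfrac12\ln\det\tfrac{\Gamma_\theta+\Gamma_{\theta'}}2-\tfrac14\ln\det\Gamma_\theta-\tfrac14\ln\det\Gamma_{\theta'} .
$$

Each matrix has the form $A+\nu\mathsf T$, with $A$ block diagonal and $\|A_j-I\|\le\delta$. With $G^s=(I+s(A-I)+\nu\mathsf T)^{-1}$,

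$$
\ln\frac{\det(A+\nu\mathsf T)}{\det(I+\nu\mathsf T)}=\int_0^1\sum_j\operatorname{tr}\big[G^s_{jj}(A_j-I)\big]\,ds .
$$

In the $j$th term, replace every block $A_i$ by $A_j$. By the resolvent identity, the total error is at most $C\sum_{i,j}g_{ij}^2\|A_i-A_j\|$. Two cells at distance $d$ have total weight $\sum g_{ij}^2\le Ce^{-cd}$. The difference of their blocks is at most $C$ times the sum of the oscillations over these cells and those between them. The error is therefore at most $C(\Omega(\theta)+\Omega(\theta'))$.

Next replace the window by $\mathbb Z$. The image terms contribute at most $\sum_jCm^{-1}e^{-c\min(j,L-j)/m}\le C$. What remains is $\sum_j[\Phi(A_j)-\Phi(I)]$, where

$$
\Phi(A)=\frac1{2\pi}\int_{-\pi}^\pi\ln\det\big(A+4\nu\sin^2(\omega/2)I\big)\,d\omega .
$$

The function $\Phi$ has Lipschitz constant $C/m$. We may thus replace the sum over frames by the time integral of the instantaneous tensors, with an error of the same order as before. Finally, $\Sigma(\theta)$ has eigenvalues $1\pm\delta$, and $[\Sigma(\theta)+\Sigma(\theta+\psi)]/2$ has eigenvalues $1\pm\delta\cos\psi$. This yields Eq. (2). ∎

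For a Brownian motion $w$ with variance $q$ or $2q$ per frame,

$$
\mathbb E\,\Omega(w)\le C(L/m)\sqrt{qm}\le C\ln\Lambda .
$$

Moreover, $\Omega$ is $\sqrt{2qL}$-Lipschitz in the Cameron–Martin norm. Gaussian concentration gives

$$
\mathbb P\big(\Omega(w)>C\ln\Lambda\big)\le e^{-2\Lambda}. \tag{A2}
$$

## Appendix B: Analysis of the estimation algorithm

### 1. Comparison with free Brownian motions

Let $\gamma$ be a centred Gaussian measure. Let $U$ be a continuous convex function of at most quadratic growth, such that $P\propto e^U\gamma$ is a probability measure with finite second moment. Then

$$
\Big(\int e^{U(b)}\gamma(db)\Big)^{1/2}\le\int e^{U(\sqrt2\,b)/2}\gamma(db). \tag{B1}
$$

This is a form of the familiar one-sided vanishing-viscosity comparison for Hamilton–Jacobi equations. For a direct proof, recall that relative entropy contracts by $e^{-2t}$ along the Ornstein–Uhlenbeck semigroup, by Gross's inequality [7]. At $e^{-2t}=1/2$ this reads

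$$
\mathrm{KL}(P*\gamma\,\|\,\gamma*\gamma)\le\tfrac12\mathrm{KL}(P\,\|\,\gamma).
$$

Convexity gives $\int U\,d(P*\gamma)\ge\int U\,dP$. The Gibbs variational principle now yields

$$
\ln\int e^{U/2}d(\gamma*\gamma)\ge\tfrac12\int U\,dP-\tfrac12\mathrm{KL}(P\,\|\,\gamma)=\tfrac12\ln\int e^Ud\gamma ,
$$

which is Eq. (B1).

**Lemma 3.** *Let $\theta'$ be a posterior sample given the data of a window. Let $J$ be a set of at most $2k+2$ frames, including $0$ and $L$, spaced at least $\ell$ apart. For an event $\mathcal E$ determined by the values of a path on $J$,*

$$
\mathbb P(\theta'-\theta\in\mathcal E)\le\Lambda^C\Big(\mathbb E\big[e^{-\int_0^LB(\psi_t)dt};\ \psi\in\mathcal E\big]+e^{-2\Lambda}\Big).
$$

*Here $\psi$ is a Brownian motion with variance $4q$ per frame, started at the difference of two independent uniform angles. The constant $C$ may depend on $k$.*

*Proof.* By Lemma 1, we may restrict to data with $H\le C\Lambda\ln\Lambda$, at a cost of $e^{-2\Lambda}$.

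Write $\theta=\bar x+b$, where $\bar x$ interpolates the values $x=(\theta_t)_{t\in J}$ linearly and $b$ consists of independent Brownian bridges. We identify vectors $x$ that differ by a common multiple of $2\pi$. The joint density is

$$
p(x,z)=p(x)\,\mathbb E_bf_{\bar x+b}(z).
$$

For $\|h\|_\infty\le\Lambda^{-2}$, Lemma 1 and the Gaussian form of the increments give $p(x+h,z)\,p(x-h,z)\ge c\,p(x,z)^2$. Integrating over $h$ and using the arithmetic–geometric mean inequality shows that $p(x,z)\le\Lambda^Cp(z)$. Hence the joint density of the truth, the sample and the data satisfies

$$
\frac{p(x,z)\,p(x',z)}{p(z)}\le\Lambda^C\sqrt{p(x,z)\,p(x',z)}. \tag{B2}
$$

Put $Q(b)=\frac12\sum_jH_j\int b^2d\mu_j$ and $Z=\mathbb E_be^{-Q(b)}$. By Lemma 1, $U=\ln f_{\bar x+b}(z)+Q(b)$ is convex in $b$. Let $\gamma$ be the bridge law reweighted by $e^{-Q}/Z$, which is again centred Gaussian. For fixed $z$, the function $\ln f$ is bounded, so Eq. (B1) applies. Since $Q(\sqrt2b)/2=Q(b)$, it gives

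$$
\sqrt{\mathbb E_bf_{\bar x+b}}\le Z^{-1/2}\,\mathbb E_b\sqrt{f_{\bar x+\sqrt2b}} .
$$

The Brownian small-ball bound gives

$$
Z\ge e^{-H/(2\Lambda)}\,\mathbb P\big(\|b\|_\infty\le\Lambda^{-1/2}\big)\ge c\,e^{-H/(2\Lambda)-CqL\Lambda}\ge\Lambda^{-C}.
$$

Also, $\sqrt{p(x)}$ is at most a constant times the corresponding density for variance $2q$. Insert these bounds in Eq. (B2) and integrate over $z$ and over $x'-x\in\mathcal E$. The result is at most

$$
\Lambda^C\,\mathbb E\big[\beta(\tilde\theta,\tilde\theta');\ \tilde\theta'-\tilde\theta\in\mathcal E\big],
$$

where $\tilde\theta,\tilde\theta'$ are independent Brownian motions with variance $2q$ and uniform initial angles. Lemma 2 and Eq. (A2) finish the proof. ∎

### 2. Estimates for the killed Brownian motion

We use exponential weights of Agmon type [8]. Define

$$
S(\psi)=\int_0^\psi\sqrt{B(u)/2q}\,du ,
$$

so that $S(n\pi)=n\Lambda$ and $2qS'^2=B$. Let $W$ be even and $\pi$-periodic, with $W(0)=0$ and

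$$
W'(\psi)=S'(\psi)\min(1,\,2-4\psi/\pi),\qquad 0\le\psi\le\pi/2 .
$$

Then $W=|S-n\Lambda|$ within $\pi/4$ of $n\pi$. By Eq. (5), both $S'$ and $W'$ are $C\Lambda$-Lipschitz, and $W\asymp\Lambda\sin^2\psi$. In particular, $c_0W\le\ell B$ for some constant $c_0>0$.

Call $V(t,\psi)$ *admissible* if it is $\pm S(\psi)$ or $\tanh\big(c_0(t-t_0)/\ell\big)W(\psi)$ for some $t_0$. In either case,

$$
\partial_tV+2q\big[(\partial_\psi V)^2+\partial_\psi^2V\big]-B\le C/\ell\qquad\text{a.e.}
$$

Choose deterministic non-overlapping time intervals and an admissible function on each. Call the sum of the increments of $V(t,\psi_t)$ over these intervals the *gain*. Itô's formula gives

$$
\mathbb E\,e^{\text{gain}-\int_0^LB}\le e^{CL/\ell}\le\Lambda^C .
$$

Combining this with Lemma 3, if $\mathcal E$ forces a gain of at least $a\le\Lambda$, then

$$
\mathbb P(\theta'-\theta\in\mathcal E)\le\Lambda^Ce^{-a}. \tag{B3}
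$$

We apply this in three ways. Call a mark *good* if the difference of the paths there is within $\pi/8$ of $\pi\mathbb Z$.

**(i) An error at one mark.** For a mark $t$, use an adjacent interval of length $\ell/2$, with $t_0$ at its other end. The gain is $\tanh(c_0/2)W(\psi_t)$. Therefore

$$
\mathbb P\big(\operatorname{dist}(\theta'_t-\theta_t,\pi\mathbb Z)>\rho\big)\le\Lambda^Ce^{-c\rho^2\Lambda}. \tag{B4}
$$

**(ii) Many bad marks.** The intervals in (i) do not overlap. Each bad mark contributes at least $c_1\Lambda$, where $c_1$ does not depend on $k$. Fix $k=4\lceil1/c_1\rceil$. A union bound over subsets shows that at least $k/4$ of the $2k$ marks in the two groups are bad with probability at most $\Lambda^Ce^{-\Lambda}$.

**(iii) A slip.** Suppose that good marks $t<t'$ lie near different multiples of $\pi$. On $[t,t']$, one of the choices $\pm S$ gains at least

$$
\Lambda-W(\psi_t)-W(\psi_{t'})\ge c\Lambda .
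$$

If the window is not truncated, also use $[t-K\ell,t]$ and $[t',t'+K\ell]$, with $t_0$ at their outer ends. They add $\tanh(c_0K)[W(\psi_t)+W(\psi_{t'})]$. With $K=\lceil c_0^{-1}\ln\Lambda\rceil$, the total gain is at least $\Lambda-1$. After a union bound over pairs and signs, a slip has probability at most $\Lambda^Ce^{-\Lambda}$ in an untruncated window and $\Lambda^Ce^{-c\Lambda}$ in any window.

### 3. Proof of Theorem 2

If $N<2k\ell$, then $\Theta_N$ has variance at most $C/\Lambda$, and the Gaussian tail bound suffices.

Otherwise there are at most $N/\ell\le C\Lambda qN$ windows, of which $O(K)$ are truncated. Suppose that neither (ii) nor (iii) occurs in any window. On each shared group, more than half of the marks are then good for both paths. At these marks, the difference of the two paths lies within $\pi/4$ of a single multiple of $\pi$, and so does its median.

After alignment, all paths therefore differ from the truth, at their good marks, by approximately the same multiple of $\pi$. This multiple cancels in $\hat\Theta_N$. Applying Eq. (B4) at frames $0$ and $N$ and adding the failure probabilities proves the theorem. ∎

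## Appendix C: Ambiguities that no estimator can resolve

We show that, for some $L\le C\ell\ln\Lambda$,

$$
1-\bar R(L)\ge\Lambda^{-C}e^{-\Lambda}. \tag{C1}
$$

We tilt to the geometric mean of two likelihoods, as in Ref. [9].

### 1. Two opposite quarter-turns

Let $\psi$ solve $\dot\psi=\sqrt{8qB(\psi)}$ from $\Lambda^{-1/2}$ to $\pi-\Lambda^{-1/2}$. By Eq. (5), this takes $O(\ell\ln\Lambda)$ frames. Extend it linearly to $0$ and $\pi$ over two intervals with lengths in $[\ell,2\ell]$, making the total length $L$ an integer. Put $\phi=\psi/2$ and $\mathcal A=\frac1{2q}\int\dot\phi^2dt$. Each linear piece contributes $O(1)$ to the action, so

$$
\mathcal A+\int_0^LB(2\phi)\,dt\le\Lambda+C. \tag{C2}
$$

The observer in $\bar R$ can remove $\eta_0,\eta_L$ from the data. By rotation invariance, take $\theta_0=0$. Let $w$ be a Brownian motion from $0$ with variance $q$, and put

$$
X=q^{-1}\int\dot\phi\,dw,\qquad f_\pm=f_{w\pm\phi}.
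$$

By the Cameron–Martin formula, the law of $\theta$ is that of $w\pm\phi$ weighted by $e^{\mp X-\mathcal A}$. The two paths end on the same axis with opposite heads. For given data, any guess is wrong for one of them. Adding the two expressions for the error probability gives

$$
1-\bar R(L)\ge e^{-\mathcal A}\,\mathbb E_w\!\int\min\big(e^{-X}f_+,\,e^{X}f_-\big)\,dz=e^{-\mathcal A}\,\mathbb E\big[\beta_we^{-|Y|}\big]. \tag{C3}
$$

Here $\beta_w=\beta(w+\phi,w-\phi)$ and $Y=\frac12\ln(f_+/f_-)-X$. In the last expectation, $z$ has conditional density $\sqrt{f_+f_-}/\beta_w$.

### 2. Probability of a near tie

Changing $w$ to $-w$ and reflecting the data in the horizontal axis preserves this joint law and reverses the sign of $Y$. Thus $\chi=\tanh Y$ has mean zero. Put $u(w)=\mathbb E[1-\chi^2\mid w]$.

Given $w$, the data are centred Gaussian with covariance at most $2(I+\nu\mathsf T)\le C\Gamma_+$. Lemma 1 gives $\mathbb E[H^2\mid w]\le\Lambda^C$. Since

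$$
\nabla_zY=\tfrac12G_+(\Gamma_+-\Gamma_-)G_-z,\qquad |G_-z|^2\le H,
$$

the Gaussian Poincaré and Cauchy–Schwarz inequalities give

$$
\operatorname{Var}(\chi\mid w)\le C\,\mathbb E\big[(1-\chi^2)^2H\mid w\big]\le\Lambda^Cu^{1/2}.
$$

Now let $h$ have unit Cameron–Martin norm. Then $\|h\|_\infty\le\sqrt{qL}\le1$, so $|\partial_h\ln f_\pm|\le H$. Also $|\partial_hX|\le\sqrt{2\mathcal A}$. Differentiation gives

$$
\partial_h\mathbb E[\chi\mid w]=\mathbb E\big[(1-\chi^2)\partial_hY\mid w\big]+\operatorname{Cov}\big(\chi,\tfrac12\partial_h\ln(f_+f_-)\mid w\big).
$$

The square of this expression is at most $\Lambda^Cu^{1/2}$. Applying the Poincaré inequality in $w$ and adding the two parts of the variance, we obtain

$$
1-\mathbb Eu=\operatorname{Var}\chi\le\Lambda^C(\mathbb Eu)^{1/2}.
$$

Hence $\mathbb Eu\ge\Lambda^{-C}$. Since $1-\chi^2\le4e^{-|Y|}$, also $\mathbb Ee^{-|Y|}\ge\Lambda^{-C}$.

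Finally, $\Omega(w\pm\phi)\le\Omega(w)+\pi/2$. Lemma 2 and Eqs. (A2) and (C2) show that $e^{-\mathcal A}\beta_w\ge\Lambda^{-C}e^{-\Lambda}$ outside an event of probability $e^{-2\Lambda}$. Equation (C3) now proves Eq. (C1). ∎

## Appendix D: Derivation of the exponential law

Given $s_j$, the angular increments, states and data on the two sides of frame $j$ are independent. We show that revealing $s_j$ has little effect on the posterior mean of $e^{i\Theta_N}$. This makes $\bar R$ almost multiplicative.

Let $\mathcal F$ be generated by all $N$ displacements and the states at any fixed set of frames. Put $n=\lceil e^{\Lambda/2}\rceil$. Covariances of complex variables are taken without conjugation.

### 1. Decorrelation under the posterior

**Lemma 4.** *Let $[t,t+n\ell]\subset[0,N]$, and let $|F_\pm|\le1$. Suppose that, apart from $\mathcal F$, the variable $F_-$ depends only on states and angular increments up to $t$, and $F_+$ only on those from $t+n\ell$ onward. Then*

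$$
\mathbb E\,\big|\operatorname{Cov}(F_-,F_+\mid\mathcal F)\big|\le C\Lambda^{-1/2}.
$$

*Proof.* If a revealed state lies in the interval, the covariance is zero. Otherwise divide the interval into $n$ blocks of length $\ell$, and take two independent samples given $\mathcal F$. Each sample, jointly with the data, has the law of the truth. We use a Doeblin-type coupling that exchanges their futures.

For one block, let $M(s,r)$ be the density of its data and final axis, given the initial state $s$ and the final error. Here $r$ denotes the final state. If $\alpha$ is the initial axis, then

$$
M(s,r)=\sum_u\frac{e^{-u^2/(2q\ell)}}{\sqrt{2\pi q\ell}}\ \mathbb E_b\,f_{\alpha+ut/\ell+b}(\tilde z). \tag{D1}
$$

The sum runs over rotations compatible with the two axes, $b$ is a Brownian bridge, and $\tilde z$ is the data with the end errors removed. Let the two samples have end states $(s,r)$ and $(s',r')$. We claim that, with probability $1-O(\Lambda^{-1/2})$,

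$$
\kappa:=\frac{M(s,r')\,M(s',r)}{M(s,r)\,M(s',r')}\ge e^{-\Lambda/4}. \tag{D2}
$$

Each of the following holds with that probability.

- The final axes differ by at most $\rho=\Lambda^{-1/4}$. By Eq. (B4), both are close to a common estimate made from the block's data.
- The difference $v$ of the final errors satisfies $|v|^2\le m\Lambda^{1/2}$. Indeed, the last observed position minus the average of the last $m$ observed positions estimates this error with mean square error at most $C(m+\nu/m)\le Cm$.
- For both samples, $H(\tilde z)\le C\Lambda$ and $H_\ell(\tilde z)\le\Lambda^{1/2}/m$, by Lemma 1.
- For both samples, the mean of $|u|$ under the normalized terms of Eq. (D1) is at most $1$. Its expectation is at most $\sqrt{q\ell}$.

To replace $r$ by $r'$ in Eq. (D1), first change $u$ by at most $\rho$, and then change the last displacement by $\pm v$. By Lemma 1 and Eq. (A1), the logarithm of each term decreases by at most

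$$
C\rho\Lambda(1+|u|)+\rho H+|v|H_\ell^{1/2}+C|v|^2/m .
$$

Jensen's inequality gives $M(s,r')/M(s,r)\ge e^{-C\Lambda^{3/4}}$. The same bound holds for the other sample, which proves Eq. (D2).

Given the samples, flag each block independently with probability $\min(1,\kappa)$. By Markov's inequality, Eq. (D2) holds in at least half of the blocks, except with probability $C\Lambda^{-1/2}$. The probability that no block is flagged is therefore at most

$$
C\Lambda^{-1/2}+\exp\big(-\tfrac12ne^{-\Lambda/4}\big)\le C\Lambda^{-1/2}.
$$

On the event that a given block is the first one flagged, its factor in the joint posterior weight is

$$
\min\big\{M(s,r)M(s',r'),\ M(s,r')M(s',r)\big\}.
$$

The weight is thus invariant under exchanging the two samples from the end of that block onward. This exchange reverses the sign of $(F_--F_-')(F_+-F_+')$. The conditional mean of this product is twice the covariance, and only the event with no flag contributes to it. ∎

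### 2. Effect of revealing one state

Fix a frame $j$. Factor $e^{i\Theta_N}=F_-F_0F_+$ into the rotations before, within and after $[j-n\ell,j+n\ell]\cap[0,N]$. An empty factor equals $1$. Theorem 2, averaged over the estimator's randomness, gives a function $\hat F_0$ of the data with

$$
|\hat F_0|\le1,\qquad \mathbb E|F_0-\hat F_0|\le C\Lambda^{-1/4}.
$$

Let $h$ be determined by $\mathcal F$ and $s_j$, with $|h|\le1$. Write $\langle\cdot\rangle$ for expectation given $\mathcal F$. Three applications of Lemma 4 give

$$
\langle F_-hF_+\rangle\approx\langle F_-\rangle\langle hF_+\rangle\approx\langle F_-\rangle\langle h\rangle\langle F_+\rangle\approx\langle F_-F_+\rangle\langle h\rangle,
$$

each with $L^1$ error $O(\Lambda^{-1/2})$. Thus $\mathbb E|\operatorname{Cov}(e^{i\Theta_N},h\mid\mathcal F)|\le C\Lambda^{-1/4}$. Taking $h$ to be the conjugate phase of the difference below, we obtain

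$$
\mathbb E\,\Big|\mathbb E[e^{i\Theta_N}\mid\mathcal F,s_j]-\mathbb E[e^{i\Theta_N}\mid\mathcal F]\Big|\le\zeta:=C\Lambda^{-1/4}. \tag{D3}
$$

### 3. Proof of Theorem 1

Two applications of Eq. (D3) give $0\le\bar R(N)-R(N)\le2\zeta$.

On an interval of length $N+N'$, reveal $s_0$, $s_N$ and $s_{N+N'}$. The posterior mean of the rotation factor then splits into a product. The modulus of the second factor is independent of $s_N$ and of the first interval, by rotation invariance and removal of the end errors. The expected modulus of the product is therefore $\bar R(N)\bar R(N')$. Jensen's inequality and Eq. (D3) give

$$
0\le\bar R(N)\bar R(N')-\bar R(N+N')\le\zeta. \tag{D4}
$$

In particular, $\bar R$ is nonincreasing. By Eq. (C1), it tends to zero. Also $\bar R(1)\ge e^{-q/2}\ge1-\zeta$.

Let $N_1$ be the first integer with $\bar R(N_1)\le1-\sqrt\zeta$. Equation (D4) gives $\bar R(N_1)\ge1-\sqrt\zeta-2\zeta$. Define $\tau$ by $e^{-N_1\Delta t/\tau}=\bar R(N_1)$. Iterating Eq. (D4), for every integer $p\geq1$,

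$$
0\le\bar R(N_1)^p-\bar R(pN_1)\le\frac{\zeta}{1-\bar R(N_1)}\le\sqrt\zeta .
$$

Monotonicity extends this approximation to all $N$, with error $O(\sqrt\zeta)$. This proves Eq. (4).

Finally, Theorem 2 gives $R(N)\ge0.9$ when $qN\le\Lambda^{-C}e^\Lambda$. Equations (C1) and (D4) give $\bar R(N)\le0.1$ when $qN\ge\Lambda^Ce^\Lambda$. Comparing these bounds with Eq. (4) proves Eq. (3). ∎
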